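# ON THE BEST CONVERGENCE RATE OF ADAPTIVE FILTERS WITH NON-SYMMETRIC MATRIX STEP-SIZES

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how much convergence speed the skew-Hermitian part of a matrix step-size can provide when the Hermitian part is prescribed up to scale. For $M$ taps and independent Gaussian regressors, a suitable skew part bounds the mean square time constant independently of the eigenvalue spread. The best such bound is exactly $\coth^2\theta\approx M^3/3$, where $\sum_{j=1}^M\sinh^2(j\theta)=1$. We also find the exact optimum when the Hermitian part has at most $p$ positive eigenvalues, and the optimum for every individual spectrum up to absolute constants. For two correlated channels, an update of linear complexity comes within a factor of about 2.5 of Newton-LMS without knowing the direction of correlation. No symmetric step-size does so.**

## I. Introduction

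The LMS algorithm is slow when the eigenvalues of the input autocorrelation matrix $R$ are widely spread. Newton-LMS removes this dependence by a step-size matrix proportional to $R^{-1}$ [2]. Rupp [1] studied non-symmetric step-size matrices $G$, with decorrelation as one motivation. His Method C assumes that $G+G^H$ is definite, and his Corollary 2.1 treats the updates with $G$, $G^H$ and $G+G^H$ alike. The skew part thus appears only as something to be tolerated. We ask what it can achieve: *if the Hermitian part is prescribed up to a scalar, or only its number of positive eigenvalues is, how fast can the filter be made?*

The closest results concern the differential equation $\dot w=-(I+J)Rw$ with skew $J$. Hwang, Hwang-Ma and Sheu [3] and Lelièvre, Nier and Pavliotis [4] showed that $J$ can raise the decay rate from the smallest to the mean eigenvalue of $R$. Guillin and Monmarché [5] and Arnold and Signorello [6] use symmetric parts of rank one and give upper bounds on the size of the required drift. In that setting a large $J$ does not reduce the rate. In an adaptive filter it amplifies the gradient noise and forces a smaller step-size. To our knowledge this trade-off has not been solved before.

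Let $d_k=x_k^Hw_o+v_k$ with $w_o\in\mathbb C^M$, and consider

$$\hat w_k=\hat w_{k-1}+Gx_k\,[d_k-x_k^H\hat w_{k-1}],\tag{1}$$

where a constant scalar step-size is absorbed into $G$. We use the independence assumption, as in [1]. Except in Corollary 2.1, the $x_k$ are i.i.d. circular Gaussian with covariance $R>0$. The noise is i.i.d., independent of the regressors, with mean zero and variance $N_o$. Put

$$A=R^{1/2}GR^{1/2},\qquad z_k=R^{1/2}(w_o-\hat w_k),\qquad u_k=R^{-1/2}x_k .$$

Then $z_k=(I-Au_ku_k^H)z_{k-1}-Au_kv_k$. Since $\mathbb E[uu^HCuu^H]=C+\operatorname{tr}(C)I$, the matrix $Z_k=\mathbb E[z_kz_k^H]$ obeys

$$Z_k=\mathcal T_A(Z_{k-1})+N_oAA^H,\qquad \mathcal T_A(C)=(I-A)C(I-A)^H+\operatorname{tr}(C)AA^H.\tag{2}$$

If $\rho$ is the spectral radius of $\mathcal T_A$, the *time constant* is $\tau(G)=1/(1-\rho)$, with $\tau(G)=\infty$ for $\rho\ge1$.

Write $\operatorname{Her}A=(A+A^H)/2$. The map $G\mapsto A$ is a bijective congruence, so it respects Hermitian and skew parts and preserves inertia. For a nonzero $H\ge0$, the quantity of interest is

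$$\tau^*(H,R)=\inf\{\tau(\mu H+K):\ \mu>0,\ K^H=-K\}.$$

The choice $H=I$ is LMS with a skew correction. The answers involve the numbers

$$\tau_{M,p}=\coth^2\theta_{M,p},\qquad\text{where }\theta_{M,p}>0\text{ solves }\sum_{j=1}^M\sinh^2\big(\lceil j/p\rceil\theta\big)=1.\tag{3}$$

Theorem 2.1 shows that $\tau_{M,p}$ is the optimum with at most $p$ positive eigenvalues. Theorem 2.2 shows that $\sup_R\tau^*(H,R)=\tau_{M,1}$. Theorem 2.3 gives the order of $\tau^*(H,R)$ for all $H$ and $R$.

## II. Convergence Rate Analysis

Each statement below is proved by the argument that precedes it. We write $\|\cdot\|$ for the spectral norm and $\circ$ for the entrywise product, and use three classical facts.

- **(F1)** Let $\lambda$ and $a$ be ascending real sequences with equal sums, and let $\sum_{i\le j}\lambda_i\le\sum_{i\le j}a_i$ for all $j$. Then some real symmetric matrix has eigenvalues $\lambda$ and diagonal $a$ [7].
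- **(F2)** The entrywise product of positive semidefinite matrices is positive semidefinite. If $\Gamma\ge0$ has unit diagonal, then $\|\Gamma\circ X\|\le\|X\|$ [8].
- **(F3)** The matrix with zero diagonal and off-diagonal entries $1/(j-l)$ has norm at most $\pi$ (Hilbert's inequality [8]).

### A. A Lower Bound

We call $C>0$ a *certificate* for the rate $\gamma\in(0,1)$ if $\operatorname{tr}C\le1$ and

$$\Delta(A,C):=AC+CA^H-A(I+C)A^H\ \ge\ \gamma C.\tag{4}$$

The map $\mathcal T_A$ preserves the semidefinite order, and

$$\mathcal T_A(C)=C-\Delta(A,C)-(1-\operatorname{tr}C)AA^H .$$

A certificate therefore gives $\mathcal T_A^n(C)\le(1-\gamma)^nC$. Every Hermitian matrix lies between two multiples of $C$, so $\rho\le1-\gamma$. Conversely, if $\rho<1-\gamma$, then $\sum_{n\ge0}(1-\gamma)^{-n}\mathcal T_A^n(I)$ converges. Scaled to unit trace, it is a certificate.

**Lemma 2.1:** *If a certificate for the rate $\gamma$ exists, then $\tau(G)\le1/\gamma$. If $\tau(G)<1/\gamma$, then one exists.*

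Now fix a certificate. Write $\gamma=\tanh^2\theta$ with $\theta>0$, put $D=\operatorname{Her}A$, and denote the eigenvalues of $C$ by $\sinh^2\psi_j$, where $0<\psi_1\le\dots\le\psi_M$.

From $(I-A)C(I-A)^H+AA^H=C-\Delta(A,C)\le I$ we get $\|A\|\le1$. Moreover, (4) implies $(A-C)(A-C)^H\le C^2$. The singular values of $A-C$ thus sum to at most $\operatorname{tr}C$, and $\operatorname{tr}D\le2$.

The main step is to complete a square. For real $\kappa$, let $Y=A-(C-\kappa I)(I+C)^{-1}$. Expanding $Y(I+C)Y^H\ge0$ and using (4) gives

$$2\kappa D\ \ge\ \gamma C-(C-\kappa I)^2(I+C)^{-1}.\tag{5}$$

For $\kappa=0$ this says $\psi_j\ge\theta$. For general $\kappa$, put $h(\eta)=\sinh\eta\,\sinh(\eta+\theta)/\cosh\theta$. At the eigenvalue $\sinh^2\psi$ of $C$, the right side of (5) factors as

$$\frac{[h(\psi)-\kappa]\,[\kappa-h(\psi-\theta)]}{\cosh^2\psi}.$$

Choose $\kappa=h(\eta)$ with $\eta>0$, and use $h(a)-h(b)=\sinh(a-b)\sinh(a+b+\theta)/\cosh\theta$. In an eigenbasis of $C$, inequality (5) becomes $D\ge\operatorname{diag}f(\psi_j)$, where

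$$f(\psi)=\frac{\sinh(\psi-\eta)\sinh(\eta+\theta-\psi)}{2\cosh\theta}\left(1+\frac{\tanh\psi}{\tanh\eta}\right)\left(1+\frac{\tanh\psi}{\tanh(\eta+\theta)}\right).$$

This function is positive on $(\eta,\eta+\theta)$. On $[\eta+\theta/4,\eta+3\theta/4]$ the numerator is at least $3\theta^2/16$, and the product of the two brackets is at least 2. Also $\cosh\theta<3/2$, because $\sinh\theta\le\sinh\psi_1\le1$. Hence $f\ge\theta^2/8\ge\gamma/8$ there. Since $\eta>0$ is arbitrary and all $\psi_j\ge\theta$, we have the following.

**Lemma 2.2:** *Every certificate has these properties.*

*(a) $\|A\|\le1$, $\operatorname{tr}D\le2$ and $\psi_1\ge\theta$.*

*(b) $D$ is positive definite on the span of any eigenvectors of $C$ whose $\psi_j$ differ pairwise by less than $\theta$.*

*(c) If these $\psi_j$ differ by at most $\theta/2$, then $y^HDy\ge\gamma\|y\|^2/8$ on that span.*

Suppose that $D$ has at most $p$ positive eigenvalues. Part (b) forces $\psi_{j+p}\ge\psi_j+\theta$, so $\psi_j\ge\lceil j/p\rceil\theta$. Then $\operatorname{tr}C\le1$ gives $\theta\le\theta_{M,p}$. This holds whenever $1/\gamma>\tau(G)$, and therefore

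$$\tau(G)\ge\tau_{M,p}.\tag{6}$$

### B. An Optimal Construction

Equality in (6) calls for equally spaced $\psi_j$. Given $\theta>0$, put

$$\gamma=\tanh^2\theta,\qquad c_j=\sinh^2(j\theta),\qquad a_j=\tanh\theta\,\tanh(j\theta).$$

Then $a_j^2(1+c_j)=\gamma c_j$, and

$$c_j-c_{j-1}=\sinh\theta\,\sinh((2j-1)\theta)=a_j(1+c_j)+a_{j-1}(1+c_{j-1}).$$

Summing from $c_0=a_0=0$ yields

$$r_j:=c_j-a_j(1+c_j)-2\sum_{i<j}a_i(1+c_i)=0.\tag{7}$$

Let $C=\operatorname{diag}(c_1,\dots,c_n)$. Let $A_n$ be lower triangular, with diagonal entries $a_j$ and entries $2\sqrt{a_ja_l}$ for $j>l$. Its Hermitian part $(\sqrt{a_ja_l})_{j,l}$ has rank one. This is the classical triangular model of Livšic, with a particular choice of eigenvalues. Multiplying out gives

$$\Delta(A_n,C)_{jl}=2\sqrt{a_ja_l}\;r_l\quad(j>l),\qquad \Delta(A_n,C)_{ll}=2a_lr_l+a_l^2(1+c_l).$$

Hence $\Delta(A_n,C)=\gamma C$.

For $\theta=\theta_{M,p}$, take the direct sum of $p$ such blocks, with sizes $\lfloor M/p\rfloor$ or $\lceil M/p\rceil$ adding up to $M$. By (3), the resulting $C$ has unit trace, so (6) is attained.

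To estimate the value, let $S=\sum_{j=1}^M\lceil j/p\rceil^2$ and $n=\lceil M/p\rceil$. From $\sinh(j\theta)\ge j\sinh\theta$ we get $S\theta^2\le S\sinh^2\theta\le1$. Since $n\theta\le1$ and $\sinh^2y\le y^2(1+y^2/2)$ on $[0,1]$, we also get $1\le S\theta^2(1+n^2\theta^2/2)$. Thus $\theta^{-2}\le S+n^2/2$. Finally, $\coth^2\theta=1+1/\sinh^2\theta$.

**Theorem 2.1:** *Let $R>0$ and $1\le p\le M$. Among all $G$ for which $G+G^H$ has at most $p$ positive eigenvalues, the smallest time constant is $\tau_{M,p}$. It is attained with $G+G^H\ge0$ of rank $p$, and*

$$0\le\tau_{M,p}-1-\sum_{j=1}^M\lceil j/p\rceil^2\le\tfrac12\lceil M/p\rceil^2 .$$

**Example A:** For $p=M$ we recover the Newton-LMS value $M+1$. For $p=M/2$ the optimum is at most $5M/2+3$. A single positive eigenvalue still suffices for convergence, with $\tau_{M,1}=M^3/3+O(M^2)$.

We now prescribe the Hermitian part itself. By a Schur complement, (4) is equivalent to

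$$\begin{pmatrix}AC+CA^H-\gamma C&A\\A^H&(I+C)^{-1}\end{pmatrix}\ge0.\tag{8}$$

Let $D\ge0$ have diagonal $a_1,\dots,a_n$, and put $\Gamma_{jl}=D_{jl}/\sqrt{a_ja_l}$. Take (8) for $A_n$ and multiply it entrywise by $\begin{pmatrix}\Gamma&\Gamma\\\Gamma&\Gamma\end{pmatrix}\ge0$. Since $C$ is diagonal and $\Gamma$ has unit diagonal, (F2) gives (8) for $A_n\circ\Gamma$. Thus

$$\operatorname{Her}(A_n\circ\Gamma)=D,\qquad\Delta(A_n\circ\Gamma,C)\ge\gamma C.\tag{9}$$

Next consider arbitrary eigenvalues $0\le\lambda_1\le\dots\le\lambda_m$, not all zero, and assume $c_m\le1$. Set

$$\mu=\min_{j\le m}\frac{a_1+\dots+a_j}{\lambda_1+\dots+\lambda_j},\tag{10}$$

omitting zero denominators, and let $n$ attain the minimum. By (F1), some real $D\ge0$ has eigenvalues $\mu\lambda_1,\dots,\mu\lambda_n$ and diagonal $a_1,\dots,a_n$. We apply (9) to this block.

Each remaining index $j>n$ forms a scalar block $\alpha=\mu\lambda_j$. By (10),

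$$\gamma\le a_n\le\mu\lambda_n\le\alpha\le a_1+\dots+a_j .$$

Since $2(1+c_i)\ge2\ge1+c_j$, identity (7) gives $(a_1+\dots+a_j)(1+c_j)\le c_j$. Therefore

$$2\alpha c_j-\alpha^2(1+c_j)\ge\alpha c_j\ge\gamma c_j,$$

which is (4) for this block. We take the direct sum of all blocks and conjugate by a unitary matrix, which preserves (4).

**Lemma 2.3:** *Let $\sinh(m\theta)\le1$ and let $D_0\ge0$ be a nonzero $m\times m$ matrix. There exist $\mu>0$, a matrix $A$ with $\operatorname{Her}A=\mu D_0$, and $C>0$ with eigenvalues $c_1,\dots,c_m$, such that (4) holds. If $D_0$ is real, then $A$ and $C$ can be chosen real.*

With $m=M$, $\theta=\theta_{M,1}$ and $D_0=R^{1/2}HR^{1/2}$, this proves $\tau^*(H,R)\le\tau_{M,1}$.

To see that the bound is sharp, choose $y$ with $y^HHy>0$ and let $R_\varepsilon=yy^H+\varepsilon I$. Suppose that $\tau^*(H,R_\varepsilon)<1/\gamma<\tau_{M,1}$ along a sequence $\varepsilon\to0$. The corresponding matrices $A_\varepsilon$ have norm at most one by Lemma 2.2(a), so a subsequence converges to some $A$. Their Hermitian parts are multiples of $R_\varepsilon^{1/2}HR_\varepsilon^{1/2}$, which tends to a matrix of rank one. Hence $\operatorname{Her}A$ has rank at most one. By continuity, $\mathcal T_A$ has spectral radius at most $1-\gamma$, contradicting (6).

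**Theorem 2.2:** *For every nonzero $H\ge0$ and every $R>0$, there are $\mu>0$ and a skew-Hermitian $K$ with $\tau(\mu H+K)\le\tau_{M,1}$. Moreover, for every such $H$,*

$$\sup_{R>0}\tau^*(H,R)=\tau_{M,1}.$$

### C. Individual Spectra

Many inputs allow much faster convergence than this worst case. Let $\ell_1\le\dots\le\ell_M$ be the eigenvalues of $HR$ divided by their mean, and define

$$\Phi(s)=\frac1M\sum_{j=1}^M\min\{s\ell_j,\sqrt s\}.$$

This function is continuous, strictly increasing and unbounded, and $\Phi(1)\le1$. Let $t\ge1$ be the solution of $\Phi(t)=1$.

*Lower bound.* Take a certificate for $\mu H+K$ with rate $\gamma=\tanh^2\theta$, and put $s=1/(M\gamma)$. Since $\operatorname{tr}D\le2$, the $j$th eigenvalue of $D$ is at most $2\gamma s\ell_j$.

At least $M/2$ eigenvalues of $C$ are at most $2/M$. Their $\psi_j$ lie in $[\theta,\theta\sqrt{2s}]$, which is covered by at most $3\sqrt s$ disjoint intervals of length $\theta/2$. These intervals define orthogonal spectral subspaces $V$ of $C$, and Lemma 2.2(c) applies to each.

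For an index set $J$, split $D=D_1+D_2$, where $D_1$ retains the eigenvalues indexed by $J$ and $D_2\ge0$ the others. Each $V\cap\ker D_1$ has dimension at least $\dim V-|J|$, and $y^HD_2y\ge\gamma\|y\|^2/8$ on it. Summing over $V$ gives

$$\frac\gamma8\left(\frac M2-3\sqrt s\,|J|\right)\le\operatorname{tr}D_2\le2\gamma s\sum_{j\notin J}\ell_j .$$

With $J=\{j:36s\ell_j>6\sqrt s\}$ we obtain

$$M\le6\sqrt s\,|J|+32s\sum_{j\notin J}\ell_j\le M\,\Phi(36s).$$

Hence $t\le36s$, that is, $1/\gamma\ge Mt/36$.

*Upper bound.* We first treat an $n\times n$ block $D\ge0$ with diagonal $(1,\dots,1,\delta)$, where $\delta\ge1$. Let $Q=\operatorname{diag}(q_j)$, with $q_j=nj$ for $j<n$ and $q_n=\delta+n^3$. Following [4, Lemma 2], define

$$B_{jj}=D_{jj},\qquad B_{jl}=\frac{2q_jD_{jl}}{q_j-q_l}\quad(j\ne l).$$

Entrywise one checks that $\operatorname{Her}B=D$ and $BQ+QB^H=2F$, where $F=\operatorname{diag}(D_{jj}q_j)\ge Q$. We split $F^{-1/2}B$ into three parts.

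1. The diagonal has entries $\sqrt{D_{jj}/q_j}\le1$.
2. The off-diagonal entries with $j,l<n$ are $2\sqrt{j/n}\,D_{jl}/(j-l)$. By (F2) and (F3), this part has norm at most $2\pi$.
3. The rest is the off-diagonal part of the last column and last row, present when $n\ge2$. For $j<n$ we have $q_j\le n^3/4\le q_n/4$ and $|D_{jn}|^2\le\delta$. The squared norms of the column and the row are therefore at most $\frac{64}{9}\frac{\delta n^3}{2q_n^2}$ and $\frac{64}{9}\frac{n-1}{q_n}$. Both are at most $8/9$, so this part has norm below one.

Since $(2\pi+2)^2<70$, we have

$$BB^H\le70F,\qquad\operatorname{tr}Q\le\delta+\tfrac32n^3.\tag{11}$$

Now consider the numbers $2t\ell_j$. Call them *strong* if they are at least one, and *weak* otherwise. Give each the capacity $\lfloor\min\{2t\ell_j,2\sqrt t\}\rfloor$, which is positive exactly for the strong ones. The capacities sum to at least $2M\Phi(t)-M=M$. We can therefore partition the numbers into groups, each containing one strong number and having size $n$ at most its capacity.

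The sum of a group is $n-1+\delta$ for some $\delta\ge1$, and its $n-1$ smallest members are below one. By (F1), the group is the spectrum of a block $D$ as above. Form the direct sums $B$, $Q$ and $F$ over all groups. The $\delta$ sum to at most $2tM$ and every $n\le2\sqrt t$, so (11) gives $\operatorname{tr}Q\le8tM$.

Finally, put $\gamma=1/(140\operatorname{tr}Q)$, $A=\gamma B$ and $C=Q/\operatorname{tr}Q$. Since $I+C\le2I$,

$$\Delta(A,C)\ge\frac{2\gamma F}{\operatorname{tr}Q}-140\gamma^2F=\frac{\gamma F}{\operatorname{tr}Q}\ge\gamma C .$$

After a unitary conjugation, $\operatorname{Her}A$ is a positive multiple of $R^{1/2}HR^{1/2}$.

**Theorem 2.3:** *Let $H\ge0$ be nonzero, let $R>0$, and let $t$ solve $\sum_j\min\{t\ell_j,\sqrt t\}=M$. Then*

$$\frac{Mt}{36}\le\tau^*(H,R)\le1120\,Mt .$$

The constants have not been optimized. For comparison, let $G$ be Hermitian. Testing $AC+CA\ge\gamma C$ on eigenvectors of $A$, and using Lemma 2.2(a), gives

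$$A\ge\tfrac\gamma2I,\qquad\operatorname{tr}A\le2\qquad\text{whenever }1/\gamma>\tau(G).\tag{12}$$

Without a skew part we thus have $\tau(\mu H)\ge M/(4\ell_1)$, which is unbounded in $R$ for $M\ge2$.

**Example B:** If a fraction $\phi$ of the $\ell_j$ are at least $\ell$, then $t\le\max\{1/(\phi\ell),1/\phi^2\}$. Conversely, $\Phi(t)=1$ forces a fraction of at least $1/(2\sqrt t)$ of them to be at least $1/(2t)$. The Newton order $M$ is therefore attainable exactly when a fixed fraction of the eigenvalues reach a fixed fraction of their mean, however small the others are.

**Example C:** Let $H=I$ and let $R$ have eigenvalues $j^{-b}$, with fixed $b>1$. Then $M\Phi(s)$ is of order $\sqrt s\,(M\sqrt s)^{1/b}$ as long as the last factor lies in $[1,M]$. Hence $\tau^*$ is of order $M^{(3b-1)/(b+1)}$, whereas LMS needs at least order $M^b$.

### D. Consequences

The speed-up is compatible with a small steady-state error, and it does not require Gaussian inputs. Let $C$ be a certificate for $A$. Suppose that the regressors are independent, with $\mathbb E[x_kx_k^H]=R$ and

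$$\mathbb E|y^Hx_k|^4\le\zeta\,(y^HRy)^2\quad\text{for all }y.\tag{13}$$

Diagonalizing $C$ and applying the Cauchy–Schwarz inequality gives $\mathbb E[uu^HCuu^H]\le\zeta I$. Run (1) with $\epsilon G$, where $\epsilon=\alpha/\zeta$ and $0<\alpha<1$. By (4),

$$\mathbb E\big[(I-\epsilon Auu^H)C(I-\epsilon Auu^H)^H\big]\le(1-\epsilon\gamma)C-\epsilon(1-\alpha)AA^H .$$

The noise adds $\epsilon^2N_oAA^H$ in each step, and $C\ge\gamma I$ by Lemma 2.2(a). Induction gives

$$Z_k\le\left[\gamma^{-1}(1-\epsilon\gamma)^k\|z_0\|^2+\frac{\epsilon N_o}{1-\alpha}\right]C .$$

The trace of $Z_k$ is the mean square of the a-priori error $e_{a,k+1}=x_{k+1}^H(w_o-\hat w_k)$.

**Corollary 2.1:** *Let $G$ be any of the step-sizes constructed above, and $\gamma$ the rate of its certificate. Under (13), the filter with step-size $(\alpha/\zeta)G$ satisfies*

$$\mathbb E|e_{a,k+1}|^2\le\frac1\gamma\left(1-\frac{\alpha\gamma}\zeta\right)^k\|z_0\|^2+\frac{\alpha N_o}{\zeta(1-\alpha)} .$$

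In general the skew part is dense and depends on the eigenvectors of $R$. For two channels both drawbacks can disappear. Let $M=2L$ and

$$R_\varphi=\big(U_\varphi\operatorname{diag}(\sigma_1,\sigma_2)U_\varphi^T\big)\otimes I_L,\qquad\sigma_1\ge\sigma_2>0,$$

where $U_\varphi$ is a plane rotation. This is the covariance of a white source panned to two channels at an unknown angle $\varphi$, plus independent white components of equal power.

Apply Lemma 2.3 with $m=2$, $\theta=\theta_{M,L}$ and $D_0=\operatorname{diag}(\sigma_1,\sigma_2)$. The resulting $2\times2$ step-size is real with symmetric part $\mu I$, so it commutes with every $U_\varphi$. Its Kronecker product with $I_L$ therefore has the certificate $(U_\varphi CU_\varphi^T)\otimes I_L$, of unit trace, for every $\varphi$.

In contrast, suppose that a Hermitian $G$ has $\tau(G)<1/\gamma$ for both $R_0$ and $R_{\pi/2}$. By (12), $G\ge\frac\gamma2R_0^{-1}$ and $\operatorname{tr}(GR_{\pi/2})\le2$. Hence $\gamma L\sigma_1/\sigma_2\le4$.

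**Corollary 2.2:** *There are real $\mu$ and $\beta$, depending only on $\sigma_1,\sigma_2,L$, such that*

$$G=\begin{pmatrix}\mu&\beta\\-\beta&\mu\end{pmatrix}\otimes I_L$$

*has $\tau(G)\le\tau_{M,L}\le5M/2+3$ for every $\varphi$. Every Hermitian $G$ has $\tau(G)\ge M\sigma_1/(8\sigma_2)$ for some $\varphi$.*

For $\sigma_1\ge2\sigma_2$, the minimum in (10) is attained at $j=2$. Comparing traces and determinants then gives

$$\mu=\frac{a_1+a_2}{\sigma_1+\sigma_2},\qquad\mu^2+\beta^2=\frac{a_1a_2}{\sigma_1\sigma_2}.$$

The $2\times2$ block is the real form of a complex scalar step-size, an idea studied for gradient learning in [9].

### E. Validation

The smallest case can be checked by hand. For $M=2$ and $p=1$, equation (3) gives $\sinh^2\theta=(\sqrt{41}-5)/8$ and $\tau_{2,1}=(7+\sqrt{41})/2\approx6.70$. The construction yields

$$A\approx\begin{pmatrix}0.1492&0\\0.3937&0.2597\end{pmatrix},\qquad C\approx\operatorname{diag}(0.1754,\ 0.8246).$$

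Substitution into (2) gives $\mathcal T_A(C)\approx0.8508\,C$, in agreement with $1-1/\tau_{2,1}$. Table I evaluates the formulas for a longer two-channel filter.

| Step-size | Knowledge used | Time constant for the worst $\varphi$ |
|---|---|---|
| Newton-LMS | $\sigma_1,\sigma_2,\varphi$ | $51$ |
| Corollary 2.2 | $\sigma_1,\sigma_2$ | $\le126.8$ |
| Any fixed Hermitian matrix | $\sigma_1,\sigma_2$ | $\ge62\,500$ |

TABLE I. *Two channels with $M=50$ and $\sigma_1/\sigma_2=10^4$.*

## III. Conclusion

The skew part of a matrix step-size is by itself enough to bound the mean square time constant independently of the eigenvalue spread. Gradient noise sets the price, which we determined exactly in the worst case and up to absolute constants for every spectrum. The results use the independence assumption and require the eigenvalues of $R$, and in general its eigenvectors, to be known. They do not assert $l_2$-stability, which can fail for algorithms that converge in the mean square sense [10].
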